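\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,booktabs,times}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\DeclareMathOperator\sgn{sgn}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\Cov{Cov}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\clr{clr}
\DeclareMathOperator\Arg{Arg}
\def\cU{\mathcal{U}}
\def\cT{\mathcal{T}}
\def\cG{\mathcal{G}}
\def\cR{\mathcal{R}}
\def\bone{\mathbf{1}}
\def\bZ{\mathbf{Z}}
\def\ii{\mathrm{i}}
\def\what{\widehat}
\newcommand\rms[1]{[\![#1]\!]}
\allowdisplaybreaks[1]

\begin{document}

\title{Sharp Minimax Covariance Estimation for Logistic Normal Compositions via Phase-Adjusted Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
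\maketitle

\begin{abstract}
Compositional data record relative abundances, while the covariance of interest is often that of the latent log-abundances. We consider estimating this $p\times p$ matrix from $n$ compositions when its diagonal is bounded and its rows lie in an $\ell_q$-ball of radius $s$, where $0\le q<1$ and $1\le s\le p/24$. For normal log-abundances, we show that the minimax risk under the spectral norm is of exact order
\[
s\min\left\{1,\sqrt{\frac Ln}+\Bigl(\frac sp\Bigr)^{1/q}\right\}^{1-q},\qquad L=\frac{\log(e+\rho)}{\log(e+1/\rho)},\quad\rho=\frac{p}{sn^q},
\]
with no further condition on $n$, $p$, or $s$. The known bound for composition-adjusted thresholding has $\log p$ in place of $L$ and $s/p$ in place of $(s/p)^{1/q}$. For small $\rho$ the logarithm moves to the denominator, and the risk can exceed by a power of $n$ both the identification error and the risk with observed abundances. The rate is attained in polynomial time by reading the compositional effect from the phase of a Fourier transform. For log-abundances with only sub-Gaussian coordinates, the same rate is minimax when $q=0$, when $\rho\le\log^{-4}(en)$, and when $\rho$ is at least a fixed positive power of $n$.
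\end{abstract}

\section{Introduction}
A sequencing survey of a microbial community measures the share of each taxon and loses the total abundance. Correlations between shares therefore mix the dependence among taxa with an artifact of normalization. Following \citet{Ait03}, let $W=(W_1,\dots,W_p)^T$ be the positive latent abundances, or \emph{basis}, and let $Y_j=\log W_j$. We observe $n$ independent copies of the composition $X$ with entries $X_j=W_j/\sum_iW_i$, and wish to estimate the \emph{basis covariance matrix} $\Omega=(\omega_{ij})=\Cov(Y)$.

\citet{CLL19} studied this problem over the class of \citet{BL08},
\[
\cU(q,s,M)=\Bigl\{\Omega\succ0\colon\max_j\omega_{jj}\le M,\ \max_i\sum_{j=1}^p|\omega_{ij}|^q\le s\Bigr\},\qquad0\le q<1.
\]
Their composition-adjusted thresholding (COAT) estimator thresholds the sample covariance matrix of the centered log-ratios. Their main theorem bounds its spectral norm error by
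\begin{equation}\label{eq:coat}
O_p\left\{s\left(\sqrt{\frac{\log p}{n}}+\frac sp\right)^{1-q}\right\}.
\end{equation}
It assumes sub-Gaussian coordinates, $s=o(p)$, $\log p=o(n^{1/5})$, and two conditions on fourth moments. The first term is the minimax rate for an observed basis under the growth conditions of \citet{CZ12}. The second comes from the failure of compositions to determine $\Omega$.

Later work has mainly broadened the setting. \citet{He20} obtained the first term of \eqref{eq:coat} under finite fourth moments when it dominates the second, and \citet{Li23} developed a Huber-type version of COAT under bounded fourth moments. \citet{MES24} proved Frobenius norm bounds for a convex program under exact sparsity. \citet{ZWL23} found a two-term bound of a similar kind for the basis precision matrix. These results leave open the minimax risk over $\cU(q,s,M)$. In particular, they do not say whether it is simply the risk with an observed basis plus an identification error.

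In this article, we determine the minimax risk up to constants for normal $Y$, that is, for logistic normal $X$. We allow all $n\ge2$ and $1\le s\le p/24$. For $q>0$ there are three regimes, described through $\rho=p/(sn^q)$:
\begin{center}
\begin{tabular}{ll}
\toprule
Range of $p/s$ & Order of the minimax risk\\
\midrule
$p/s\ge n^q$ & $s\min\{1,\log(e+\rho)/n\}^{(1-q)/2}$\\
$(n\log n)^{q/2}\le p/s\le n^q$ & $s\{n\log(e+1/\rho)\}^{-(1-q)/2}$\\
$p/s\le(n\log n)^{q/2}$ & $s(s/p)^{(1-q)/q}$\\
\bottomrule
\end{tabular}
\end{center}
The middle regime reveals a third source of error. Take $q=1/2$, $s$ fixed, and $p\asymp n^{1/3}$. The bound \eqref{eq:coat} is then $n^{-1/6}$. The identification error and the risk with an observed basis are both $O(n^{-1/3})$. The minimax risk, however, is of order $(n\log n)^{-1/4}$. The reason is that many covariances near the noise level can imitate a shift of a whole row of $\Omega$, and compositions do not register such a shift. We prove that this also happens for exactly sparse matrices with bounded spectrum, where $\Omega$ is identifiable, when $\sqrt p\ll s\le p/24$ and $s^2\log p\le n$.

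Our estimator recovers the shift of each row from the phase of a Fourier transform. Assuming only sub-Gaussian coordinates and $1\le s\le p/24$, it has a risk bound that is never of larger order than \eqref{eq:coat}. This bound is minimax optimal when $q=0$, and for $q>0$ outside a window in which $p/s=n^{q+o(1)}$.

Several ideas come from elsewhere. Fourier estimation of a null location is due to \citet{JC07} and \citet{CJ10}. The result closest to our middle regime is that of \citet{KG24}, who also credit Carpentier and Verzelen. They estimate the common mean of $p$ independent unit-variance normal variables, $s$ of which are shifted, and obtain the rate $(s/p)\log^{-1/2}(es^2/p)$ for $\sqrt p<s\le p/4$. Our problem has $p$ coupled shifts and dependent noise with an unknown law. We handle the noise with the product used by \citet{McL74} to prove central limit theorems, and unwrap phases by frequency doubling as in \citet{KLY15}. Thresholding below the level $\sqrt{(\log p)/n}$ was analyzed in spiked models by \citet{DM16}. Our lower bounds use the row-by-row mixtures of \citet{CZ12} and moment matching as in \citet{CL11}.

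Section 2 relates the unidentified part of $\Omega$ to a phase. Section 3 defines the estimator, and Section 4 states the results. Section 5 discusses their limits. Proofs are in the Appendix.

\section{Identifiability Through a Phase}
We write $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_F$ for the matrix $L_1$-, spectral, and Frobenius norms, and $\|\cdot\|$ for the Euclidean norm. When $q=0$, we read $|x|^q$ as $I(x\ne0)$ and $(s/p)^{1/q}$ as $0$. Every $\Omega\in\cU(q,s,M)$ has $\|\Omega\|_2\le\|\Omega\|_1\le M^{1-q}s$.

Let $P_0=I_p-\bone\bone^T/p$. The composition is a one-to-one function of its centered log-ratio vector $\clr(X)=P_0\log X=P_0Y$, whose covariance matrix is $\Gamma=(\gamma_{ij})=P_0\Omega P_0$. With dots denoting averages over an index, this gives
\begin{equation}\label{eq:shift}
\omega_{ij}=\gamma_{ij}+\tfrac12(a_i+a_j),\qquad a_i=2\omega_{i\cdot}-\omega_{\cdot\cdot},\qquad|a_i|\le3M.
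\end{equation}
COAT treats the shifts $a_i$ as zero. To recover them, we use contrasts along triangles, in which the shifts of two vertices cancel:
\begin{equation}\label{eq:tri}
\mu_{ijl}\equiv\gamma_{jl}-\gamma_{ij}-\gamma_{il}=a_i+\omega_{jl}-\omega_{ij}-\omega_{il}.
\end{equation}
These contrasts are identifiable, and under sparsity most of them are close to $a_i$. Define their Fourier transform by $\phi_i(t)=p^{-2}\sum_{j,l}\exp(\ii t\mu_{ijl})$, where $\ii=\sqrt{-1}$.

\begin{proposition}\label{prop:phase}
If $\Omega\in\cU(q,s,M)$, then $|\phi_i(t)-e^{\ii ta_i}|\le6t^qs/p$ for all $i$ and $t>0$.
\end{proposition}

Thus the phase of $\phi_i(t)$ locates $a_i$ to within order $t^{q-1}s/p$, as long as $t^qs/p$ is small. Higher frequencies reduce this bias. Sampling noise limits how high a frequency can be used.

\section{A Phase-Adjusted Covariance Estimator}
\subsection{Phase-Adjusted Thresholding}
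Let $X^{(1)},\dots,X^{(n)}$ be the observed compositions and put $n_1=\lfloor n/2\rfloor$. We remove the mean by forming
\[
Z_k=\{\clr(X^{(2k)})-\clr(X^{(2k-1)})\}/\sqrt2,\qquad k=1,\dots,n_1,
\]
and set $\what\Gamma=(\hat\gamma_{ij})=n_1^{-1}\sum_kZ_kZ_k^T$. Substituting $\what\Gamma$ into $\phi_i$ would damp each term by an unknown factor. We use instead
\[
\hat\phi_i(t)=\frac1{p^2}\sum_{j,l}\prod_{k=1}^{n_1}\Bigl\{1+\frac{\ii t}{n_1}(Z_{kj}Z_{kl}-Z_{ki}Z_{kj}-Z_{ki}Z_{kl})\Bigr\}.
\]
Each product has expectation $(1+\ii t\mu_{ijl}/n_1)^{n_1}$, whatever the law of the data.

A single frequency $t$ determines $a_i$ only modulo $2\pi/t$. We therefore move up the grid $\cT=\{t_h=2^h/(3M)\colon h=0,1,\dots\}$. Starting from $\hat a_i^{(-1)}=0$, let
\[
\hat a_i^{(h)}=\hat a_i^{(h-1)}+t_h^{-1}\Arg\bigl\{\hat\phi_i(t_h)\exp(-\ii t_h\hat a_i^{(h-1)})\bigr\},
\]
where $\Arg$ takes values in $(-\pi,\pi]$ and $\Arg0=0$. Write $S_\lambda(z)=\sgn(z)(|z|-\lambda)_+$, applied entrywise to matrices. For $t=t_h$ and $\lambda\ge0$, the \emph{phase-adjusted thresholding} estimator $\what\Omega(t,\lambda)$ has entries
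\[
\hat\omega_{ij}=S_\lambda\bigl\{\hat\gamma_{ij}+\tfrac12(\hat a_i^{(h)}+\hat a_j^{(h)})\bigr\}.
\]
Each frequency costs $O(np^3)$ operations, and $O(\log n)$ frequencies will be needed.

\subsection{Choice of Frequency and Threshold}\label{sec:tune}
Given $x>0$ and a small constant $c_0\le1/2$, let $t$ be the largest point of $\cT$ not exceeding $c_0\sqrt{n/x}$. Take $\lambda=2/t$ if $x\ge1$ and $\lambda=0$ if $x<1$. We call the result $\what\Omega[x]$, and set $\what\Omega[x]=0$ if there is no such $t$.

The best $x$ depends on $q$ and $s$. The following rule, of the type proposed by \citet{GL11}, does not use them. Consider the candidates $t\in\cT$ with $t\le n$. Put $\what\Omega_t=\what\Omega(t,2/t)$ if $t\le\sqrt{n_1}$ and $\what\Omega_t=\what\Omega(t,0)$ otherwise. For a large constant $A_0$, define
\[
\mathrm{pen}(t)=\frac{A_0p\hat\nu}{\sqrt{n_1}}\exp\Bigl(\frac{A_0t^2}{n_1}-\frac{n_1}{A_0t^2}\Bigr),\qquad\hat\nu^2=\frac{\|\what\Gamma\|_2}p+\frac1{n_1}.
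\]
Add the candidate $t=0$ with $\what\Omega_0=0$ and $\mathrm{pen}(0)=0$. Let $\hat t$ minimize $G(t)+2\,\mathrm{pen}(t)$, where
\[
G(t)=\max_{t'\ge t}\bigl\{\|\what\Omega_t-\what\Omega_{t'}\|_2-2\,\mathrm{pen}(t')\bigr\}_+
\]
and $t'$ ranges over the candidates.

\section{Theoretical Properties}
\subsection{Assumptions}
\begin{condition}\label{c:sparse}
$\Omega\in\cU(q,s,M)$, where $0\le q<1$ and $1\le s\le p/24$, and $n\ge2$.
\end{condition}
\begin{condition}\label{c:tail}
$\max_jE\exp\{\alpha(Y_j-EY_j)^2\}\le2$ for a constant $\alpha>0$.
\end{condition}
\begin{condition}\label{c:normal}
$Y$ is multivariate normal, with arbitrary mean.
\end{condition}

Condition \ref{c:tail} is the tail condition of \citet{CLL19}. Conditions \ref{c:sparse} and \ref{c:normal} imply it with $\alpha=3/(8M)$. Unless stated otherwise, positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $q$, $M$, and $\alpha$. The same is true of the required smallness of $c_0$. Put
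\[
\rho=\frac p{sn^q},\qquad L=\frac{\log(e+\rho)}{\log(e+1/\rho)},\qquad\psi(x)=s\min\left\{1,\sqrt{\frac xn}+\Bigl(\frac sp\Bigr)^{1/q}\right\}^{1-q}.
\]

\subsection{Main Results}
Let $\cR=\inf_{\what\Omega}\sup E\|\what\Omega-\Omega\|_2$. The infimum is over all estimators based on $n$ compositions, and the supremum is over all laws satisfying Conditions \ref{c:sparse} and \ref{c:normal}.

\begin{theorem}[Minimax rate]\label{thm:main}
For all $0\le q<1$, $n\ge2$, and $1\le s\le p/24$, we have $\cR\asymp\psi(L)$. The upper bound is attained by $\what\Omega[L]$ if $c_0$ is sufficiently small.
\end{theorem}

Let $\cR_{\rm basis}$ be the corresponding risk when the bases are observed.

\begin{corollary}[Cost of normalization]\label{cor:cost}
In the setting of Theorem \ref{thm:main}, there is a constant $\rho_0$ such that $\cR\asymp\cR_{\rm basis}$ whenever $\rho\ge\rho_0$. If $\rho\le1$, then
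\[
\cR/\cR_{\rm basis}\ge c\rho^{-1/2}\{\log(e+1/\rho)\}^{-(1-q)/2}.
\]
\end{corollary}

Hence $sn^q$ is the order of the dimension at which compositions become as good as bases for this loss. We next drop normality.

\begin{theorem}[Sub-Gaussian coordinates]\label{thm:subg}
Let $L^*=L$ if $\rho\le\log^{-4}(en)$ and $L^*=\log(ep/s)$ otherwise. Under Conditions \ref{c:sparse} and \ref{c:tail}, for sufficiently small $c_0$,
\[
E\|\what\Omega[L^*]-\Omega\|_2\le C\psi(L^*).
\]
The minimax risk over all laws satisfying these two conditions is of order $\psi(L)$ if $q=0$, if $\rho\le\log^{-4}(en)$, or if $\rho\ge n^\eta$ for a fixed $\eta>0$. In the last case the constants also depend on $\eta$.
\end{theorem}

Since $L^*\le\log(ep)$ and $(s/p)^{1/q}\le s/p$, this bound is at most of the order in \eqref{eq:coat}. It holds in expectation, and it needs neither $\log p=o(n^{1/5})$ nor the two fourth-moment conditions.

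For $q=0$, Theorem \ref{thm:main} has no middle regime, because eigenvalues of order $s$ already cause a larger error. That regime appears once the spectrum is bounded.

\begin{theorem}[Exact sparsity with bounded spectrum]\label{thm:exact}
Let $p$ exceed a constant depending on $M$, and suppose $\sqrt p\le s\le p/24$ and $s^2\log p\le n$. Over normal laws with $\Omega\in\cU(0,s,M)$ and $\|\Omega\|_2\le M$, the minimax risk from compositions is of order
\[
\frac s{\sqrt{n\log(es^2/p)}},
\]
whereas the minimax risk with observed bases is at most $C\sqrt{p/n}$.
\end{theorem}

Our last result shows that, at a fixed confidence level, the rate of Theorem \ref{thm:main} is attainable without knowing $q$ or $s$.

\begin{theorem}[Adaptation]\label{thm:adapt}
For each $\epsilon\in(0,1)$ there is a constant $A_0=A_0(M,\epsilon)$ such that, under Conditions \ref{c:sparse} and \ref{c:normal}, the rule of Section \ref{sec:tune} satisfies $\|\what\Omega_{\hat t}-\Omega\|_2\le C(q,M,\epsilon)\psi(L)$ with probability at least $1-\epsilon$.
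\end{theorem}

\section{Discussion}
Normalization has two costs. It makes $\Omega$ partly unidentifiable, and it makes the row shifts hard to estimate even where they are identified. Theorem \ref{thm:main} accounts for both in the logistic normal model.

Without normality, our upper and lower bounds can differ by a power of $\log n$ when $q>0$ and $\log^{-4}(en)<\rho\le n^{o(1)}$. We do not know the exact rate in that window. We also do not cover heavy tails, zero counts, or $s>p/24$, and the constant 24 has not been optimized. The study is theoretical. The estimator costs more to compute than COAT, and its tuning constants would need calibration before use on data.

\appendix
\numberwithin{equation}{section}
\section*{Appendix: Proofs}
\addtocounter{section}{1}
\setcounter{equation}{0}

Throughout, $N=p/s\ge24$, and $c,C$ may change from line to line. In Sections \ref{sec:conc} and \ref{sec:fixed} we write $n$ for $n_1$. Since $n/3\le n_1\le n$, this affects only constants when those results are applied.

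\subsection{Proof of Proposition \ref{prop:phase}}
We have $|e^{\ii x}-1|\le\min(2,|x|)\le2|x|^q$. By \eqref{eq:tri},
\[
|e^{\ii t\mu_{ijl}}-e^{\ii ta_i}|\le2t^q(|\omega_{jl}|^q+|\omega_{ij}|^q+|\omega_{il}|^q).
\]
Averaging over $j$ and $l$ gives the result. \qed

\subsection{Concentration Inequalities}\label{sec:conc}
Assume Conditions \ref{c:sparse} and \ref{c:tail}. The $Z_k$ are independent and centered, with covariance $\Gamma$ and uniformly sub-Gaussian coordinates. Also $\gamma_{jj}\le4M$, $\|\Gamma\|_2\le\|\Omega\|_2$, and $\|\Gamma\|_1\le4\|\Omega\|_1$. For $t\ge t_0$, put
\[
T=t/\sqrt n,\qquad R_i(t)=\hat\phi_i(t)-\phi_i(t),\qquad Q=\what\Gamma-\Gamma,\qquad\nu^2=\|\Gamma\|_2/p+1/n.
\]
Note that $1/n\le\nu^2\le4M+1$. For a random matrix $V$, write $\rms V=(E\|V\|_2^2)^{1/2}$. Bernstein's inequality gives $\|Q_{ij}\|_{L^4}\le Cn^{-1/2}$ and, for $T\le1$,
\begin{equation}\label{eq:bern}
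P(|Q_{ij}|>1/t)\le2e^{-c/T^2},\qquad\|S_{1/t}(Q_{ij})\|_{L^2}\le Cn^{-1/2}e^{-c/T^2}.
\end{equation}
The second bound follows from the first by the Cauchy--Schwarz inequality.

Besides textbook inequalities, we use four published results.
\begin{enumerate}
\item[(F1)] \citep[Theorem 2.2]{Pis86} Let $g,g'$ be independent standard normal vectors and $f$ a locally Lipschitz map of polynomial growth into a finite-dimensional normed space. Then $\|f(g)-Ef(g)\|_{L^r}\le(\pi/2)\|Df(g)g'\|_{L^r}$ for $r\ge1$.
\item[(F2)] \citep[Corollary 2.2 and Lemma 2.5]{BBH23} A $d\times d$ matrix $H$ with centered jointly normal entries, $d\ge2$, satisfies $E\|H\|_2\le C(\sigma+v\log^{3/2}d)$. Here $\sigma^2=\max(\|EHH^T\|_2,\|EH^TH\|_2)$, and $v^2$ is the spectral norm of the covariance matrix of the $d^2$ entries. By equivalence of Gaussian moments, the bound also holds for $\rms H$.
\item[(F3)] \citep{KL17} For normal data, $\rms Q\le C\{(\|\Gamma\|_2\tr\Gamma/n)^{1/2}+\tr\Gamma/n\}$. In our setting this is at most $Cp\nu/\sqrt n$.
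\item[(F4)] \citep[Theorem 5.48]{Ver12} In general, $E\|Q\|_2\le C\{(\|\Gamma\|_2y)^{1/2}+y\}$, where $y=n^{-1}\log(en)E\max_k\|Z_k\|^2$.
\end{enumerate}
By Jensen's inequality, $p^{-1/2}\|Z_k\|$ is uniformly sub-Gaussian. Hence $y\le Cp\log^2(en)/n$ in (F4).

\begin{lemma}\label{lem:R}
Let $t\ge t_0$.

(a) If $T\le1$, then $P(|R_i(t)|>1/4)\le Ce^{-c/T^2}$.

(b) For $r\in\{2,4\}$, we have $\|R_i(t)\|_{L^r}\le CTe^{CT^2}\nu_r$, where $\nu_r=(N^{-1}\log^3N)^{1/r}$. Under Condition \ref{c:normal}, this also holds with $\nu_r=\nu$.
\end{lemma}

\begin{proof}
Fix $i$ and suppress it from the notation. Let
\[
U_{k,jl}=Z_{kj}Z_{kl}-Z_{ki}Z_{kj}-Z_{ki}Z_{kl},\quad\Pi_{k,jl}=\prod_{k'\le k}(1+\ii tU_{k',jl}/n),\quad m_{jl}=1+\ii t\mu_{jl}/n.
\]
The $U_{k,jl}$ are uniformly subexponential, so $E|1+\ii tU_{k,jl}/n|^4\le(1+Ct^2/n^2)^2$. Therefore
\begin{equation}\label{eq:prod}
\|\Pi_{k,jl}\|_{L^4}\le e^{CT^2},\qquad|m_{jl}|^k\le e^{CT^2}\qquad(k\le n).
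\end{equation}

(a) Fix $j,l$. Put $x_k=tU_{k,jl}/n$ and $\theta=c'/T^2$ with $c'$ small. Then $\theta x_k^2=c'U_{k,jl}^2/n$ and $\theta|x_k|\le c'|U_{k,jl}|/t_0$. It follows that
\[
E\exp\{\theta\min(x_k^2,|x_k|)\}\le1+E\theta x_k^2e^{\theta|x_k|}\le1+C/n.
\]
If $\sum_kx_k^2>1/16$, then $\sum_k\min(x_k^2,|x_k|)>1/16$. So this event has probability at most $Ce^{-c/T^2}$. By Bernstein's inequality, so does the event $|\sum_kx_k-t\mu_{jl}|>1/16$. Outside both events, the inequality $|(1+\ii x)e^{-\ii x}-1|\le x^2/2$ gives
\[
V_{jl}\equiv|\Pi_{n,jl}-e^{\ii t\mu_{jl}}|\le e^{1/32}-1+1/16<1/8.
\]
Always $|R_i(t)|\le1/8+p^{-2}\sum_{j,l}V_{jl}I(V_{jl}>1/8)$. The Markov and Cauchy--Schwarz inequalities, with \eqref{eq:prod}, now yield (a).

(b) We first show that, for every fixed complex matrix $H=(h_{jl})$,
\begin{equation}\label{eq:lin}
\Bigl\|p^{-2}\sum_{j,l}h_{jl}U_{1,jl}\Bigr\|_{L^r}\le C\nu_r\|H\|_F/p.
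\end{equation}
We may take $H$ real with $\|H\|_F=p$. Write $z=Z_1$ and $w=p^{-2}(H+H^T)\bone$, so that $\|w\|\le2p^{-1/2}$. The variable in \eqref{eq:lin} equals $p^{-2}z^THz-z_iw^Tz$. Its absolute value is at most $AB$, where
\[
A=|z_i|+p^{-1/2}\|z\|,\qquad B=|w^Tz|+p^{-3/2}\|Hz\|.
\]
Here $A$ is uniformly sub-Gaussian, $B\le3A$, and $EB^2\le9\|\Gamma\|_2/p$. In the normal case $B$ is a seminorm of a normal vector. Thus $\|B\|_{L^8}\le C\nu$, and H\"older's inequality proves \eqref{eq:lin}. In general,
\[
E(AB)^r\le9x^{r-1}EB^2+81EA^{2r}I(A^2>x),
\]
and the choice $x=C\log N$ proves \eqref{eq:lin}.

Telescoping the products gives a sum of martingale differences,
\[
\hat\phi_i(t)-E\hat\phi_i(t)=\sum_{k=1}^n\frac{\ii t}{np^2}\sum_{j,l}\Pi_{k-1,jl}m_{jl}^{n-k}(U_{k,jl}-\mu_{jl}).
\]
Apply \eqref{eq:lin} conditionally on the past, and then \eqref{eq:prod}. Each difference has $L^r$-norm at most $C(t/n)e^{CT^2}\nu_r$. By the Burkholder and Minkowski inequalities, the sum has $L^r$-norm at most $CTe^{CT^2}\nu_r$.

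For the bias, use $|(1+\ii x/n)^n-e^{\ii x}|\le x^2e^{x^2/(2n)}/(2n)$ and $|\mu_{jl}|\le12M$. Every row of $\Gamma$ has squared norm at most $4M\|\Gamma\|_2$, so $p^{-2}\sum_{j,l}\mu_{jl}^2\le C\|\Gamma\|_2/p\le C\nu_r$. Hence $|E\hat\phi_i(t)-\phi_i(t)|\le CT^2e^{CT^2}\nu_r$. One factor $T$ can be absorbed into the exponential.
\end{proof}

\begin{lemma}\label{lem:soft}
Assume Condition \ref{c:normal} and $t_0\le t\le\sqrt n$. Let $V=S_{2/t}(Q)-ES_{2/t}(Q)$. Then
\[
\|ES_{2/t}(Q)\|_2\le Cs/\sqrt n,\qquad\rms V\le Cp\nu n^{-1/2}e^{-c/T^2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the mean.} Diagonalizing the quadratic form $Z_{ki}Z_{kj}$ shows that $Q_{ij}$ has the law of
\[
\tfrac12(\gamma_{ii}\gamma_{jj})^{1/2}(\chi-\chi')+\tfrac12\gamma_{ij}(\chi+\chi'),
\]
where $\chi,\chi'$ are independent copies of $\chi_n^2/n-1$. The first term is symmetric, and $S_{2/t}$ is odd and 1-Lipschitz. Thus $|ES_{2/t}(Q_{ij})|\le|\gamma_{ij}|/\sqrt n$. The first claim follows from $\|\Gamma\|_1\le Cs$.

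\emph{Step 2: moderate dimension.} In this step, let the $Z_k$ be any independent copies of a centered normal vector of dimension $d\in[2,2n^2]$ with variances at most $4M$. Define $\Gamma,\what\Gamma,Q,V$ accordingly, and put $\kappa=\|\Gamma\|_2+d/n$. We claim that
\begin{equation}\label{eq:moderate}
\rms V\le Cn^{-1/2}\bigl(\sqrt{\kappa d}\,e^{-c/T^2}+\kappa\log^{3/2}d\bigr).
\end{equation}
Let $\bZ$ be the $n\times d$ data matrix, $\bZ'$ an independent copy, and $r=8+\log d\le Cn$. Chevet's inequality and Gaussian concentration show that $\|\what\Gamma\|_2$ has $L^r$-norm at most $C\kappa$. Chi-squared moments show that $\max_i\hat\gamma_{ii}$ has $L^r$-norm at most $C$.

Let $f_i$ be the Euclidean norm of row $i$ of $S_{1/t}(Q)$. Almost surely, its derivative in the direction $\bZ'$ is $w^T(\bZ^T\bZ'+\bZ'^T\bZ)e_i/n$ for some $w=w(\bZ)$ with $\|w\|\le1$. Given $\bZ$, this is normal with variance at most $2(4M\|\what\Gamma\|_2+\kappa\hat\gamma_{ii})/n$. By (F1), $\|f_i-Ef_i\|_{L^r}\le C\sqrt{r\kappa/n}$. By \eqref{eq:bern}, $Ef_i\le C\sqrt{d/n}\,e^{-c/T^2}$.

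Let $K_{ij}=I(|Q_{ij}|>2/t)$ and let $D$ be the largest row sum of $K$. Since $D\le t^2\max_if_i^2$ and $d^{1/r}\le e$,
\begin{equation}\label{eq:degree}
\|\sqrt D\|_{L^4}\le C\bigl(\sqrt d\,e^{-c/T^2}+\sqrt{\kappa\log d}\bigr).
\end{equation}
The derivative of $S_{2/t}(Q)$ in the direction $\bZ'$ is $H+H^T$, where $H=K\circ(\bZ^T\bZ')/n$ and $\circ$ is the entrywise product. Given $\bZ$, the matrix $H$ is centered normal, with $\Cov(H_{ij},H_{kl})=K_{ij}K_{kl}\hat\gamma_{ik}\gamma_{jl}/n$. Its conditional second moments are
\[
EHH^T=n^{-1}\what\Gamma\circ\{K\diag(\Gamma)K\},\qquad EH^TH=n^{-1}\Gamma\circ\{K\diag(\what\Gamma)K\}.
\]
Schur's inequality states that $\|A\circ B\|_2\le\|A\|_2\max_iB_{ii}$ for positive semidefinite $A,B$. So the parameters in (F2) satisfy
\[
\sigma^2\le D(4M\|\what\Gamma\|_2+\kappa\max_i\hat\gamma_{ii})/n,\qquad v^2\le\kappa\|\what\Gamma\|_2/n.
\]
Now (F1), (F2), \eqref{eq:degree}, and H\"older's inequality give \eqref{eq:moderate}.

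\emph{Step 3: sampling coordinates.} Return to dimension $p$, and put $m=\lceil\nu^{-4}\rceil\le n^2$ and $d=2m$. Draw two lists $\mathcal I,\mathcal J$ of $m$ uniform indices each, all independent of each other and of the data. For a unit vector $u$, averaging over the lists gives
\[
Eu_{\mathcal I}^TV_{\mathcal{IJ}}u_{\mathcal J}=(m/p)^2u^TVu,\qquad E\|u_{\mathcal I}\|^2\|u_{\mathcal J}\|^2=(m/p)^2.
\]
By the Cauchy--Schwarz inequality, $\|V\|_2^2\le(p/m)^2E_{\mathcal I,\mathcal J}\|V_{\mathcal{IJ}}\|_2^2$.

Given the lists, $V_{\mathcal{IJ}}$ is a block of the matrix of Step 2 for the $d$ sampled coordinates. Write $\gamma_{ij}=x_i^Tx_j$, so that $\|x_i\|^2\le4M$. The covariance matrix of the sampled coordinates has the same norm as the sum of the $d$ sampled matrices $x_ix_i^T$. The mean of this sum has norm $d\|\Gamma\|_2/p$. Its root mean square deviation in Frobenius norm is at most $4M\sqrt d\le4Md\nu^2$. Hence $\|\kappa\|_{L^2}\le Cd\nu^2$, and \eqref{eq:moderate} yields
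\[
\rms V\le Cpn^{-1/2}(\nu e^{-c/T^2}+\nu^2\log^{3/2}d)\le Cpn^{-1/2}(\nu e^{-c/T^2}+\nu^{3/2}).
\]
The Frobenius norm and \eqref{eq:bern} also give $\rms V\le Cpn^{-1/2}e^{-c/T^2}$. Combine the two bounds using $\min(\nu^{3/2},x)\le\nu x^{1/3}$.
\end{proof}

\subsection{Error at a Fixed Frequency}\label{sec:fixed}
Let $\iota=(24/N)^{1/q}$ for $q>0$ and $\iota=0$ for $q=0$. Then $p\iota=24s\iota^{1-q}$. Fix $t=t_H\in\cT$, and put
\[
\beta(t)=s(1/t+\iota)^{1-q},\qquad F_i=\max_{h\le H}t_h^{-1}I\{|R_i(t_h)|>1/4\}.
\]

\begin{lemma}\label{lem:unwrap}
We can write $\hat a_i^{(H)}-a_i=\delta_i'+\delta_i''$, where
\[
|\delta_i'|\le\min\{1,2|R_i(t)|\}/t,\qquad|\delta_i''|\le12t^{q-1}/N+8\iota+8F_i.
\]
\end{lemma}

\begin{proof}
Let $\Delta_h=|\hat\phi_i(t_h)-e^{\ii t_ha_i}|$. By Proposition \ref{prop:phase}, $\Delta_h\le6t_h^q/N+|R_i(t_h)|$. Suppose that $t_h|\hat a_i^{(h-1)}-a_i|\le\pi/3$, as is true for $h=0$ by \eqref{eq:shift}. If $\Delta_h\le1/2$, then $\vartheta_h=\Arg\{\hat\phi_i(t_h)e^{-\ii t_ha_i}\}$ satisfies $|\vartheta_h|\le\min(\pi/6,2\Delta_h)$. The update then gives $\hat a_i^{(h)}-a_i=\vartheta_h/t_h$, and the supposition holds for $h+1$. If $\Delta_h\le1/2$ for all $h\le H$, the final error is thus at most $\min(1,2\Delta_H)/t$, which can be split as claimed.

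Otherwise, let $h$ be the first index with $\Delta_h>1/2$. The updates from $h$ onward total at most $2\pi/t_h$, so the final error is at most $8/t_h$. Either $|R_i(t_h)|>1/4$, in which case $1/t_h\le F_i$, or $6t_h^q/N>1/4$, in which case $q>0$ and $1/t_h<\iota$. Take $\delta_i'=0$.
\end{proof}

\begin{lemma}\label{lem:master}
(a) Under Conditions \ref{c:sparse} and \ref{c:tail}, with $\ell=\log(nN)$,
\begin{align}
E\|\what\Omega(t,0)-\Omega\|_2&\le C\beta(t)+C(ps\ell^3/n)^{1/2}e^{CT^2}+Cp\ell^2/n,\label{eq:high}\\
E\|\what\Omega(t,2/t)-\Omega\|_2&\le C\beta(t)+Cpn^{-1/2}e^{-c/T^2}\qquad(T\le1).\label{eq:low}
\end{align}
(b) Under Conditions \ref{c:sparse} and \ref{c:normal}, $\|\what\Omega(t,\lambda)-\Omega\|_2\le C\beta(t)+\xi$, where
\begin{equation}\label{eq:xi}
\|\xi\|_{L^2}\le\frac{Cp\nu}{\sqrt n}\times\begin{cases}e^{CT^2}&\text{if }\lambda=0,\\e^{-c/T^2}&\text{if }\lambda=2/t\text{ and }T\le1.\end{cases}
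\end{equation}
The constants in \eqref{eq:xi} depend only on $M$.
\end{lemma}

\begin{proof}
Put $\delta_{ij}'=(\delta_i'+\delta_j')/2$, define $\delta_{ij}''$ likewise, and let $T_h=t_h/\sqrt n$. Before thresholding, the error in entry $(i,j)$ is $e_{ij}=Q_{ij}+\delta_{ij}'+\delta_{ij}''$. We bound all matrices involving $\delta'$ or $\delta''$ in Frobenius norm. The deterministic part of the bound on $\delta''$ contributes at most $p(12t^{q-1}/N+8\iota)\le C\beta(t)$.

Let $\lambda=0$. Both choices of $\nu_r$ satisfy $\nu_4^4\le C\nu_2^2$. By Lemma \ref{lem:R}(b) and Markov's inequality,
\[
E\delta_i'^2\le\frac{C\nu_2^2}ne^{CT^2},\qquad EF_i^2\le C\sum_{h\le H}\frac{E|R_i(t_h)|^4}{t_h^2}\le\frac{C\nu_2^2}ne^{CT^2}\sum_{h\le H}T_h^2.
\]
As $\sum_{h\le H}T_h^2\le2T^2$, these terms contribute at most $Cp\nu_2n^{-1/2}e^{CT^2}$ in $L^2$. Bounding $Q$ by (F4) or (F3) proves both claims for $\lambda=0$.

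Let $\lambda=2/t$ and $T\le1$. The map $z\mapsto z-S_\lambda(z)$ is 1-Lipschitz and bounded by $\lambda$. Thus
\[
|S_\lambda(\omega_{ij}+e_{ij})-\omega_{ij}-S_\lambda(e_{ij})|\le\min(|\omega_{ij}|,2\lambda)\le|\omega_{ij}|^q(2\lambda)^{1-q}.
\]
The symmetric matrix of these differences has spectral norm at most $C\beta(t)$. Since $|\delta_{ij}'|\le1/t$, we also have
\[
|S_\lambda(e_{ij})-S_\lambda(Q_{ij})|\le|\delta_{ij}''|+|\delta_{ij}'|I(|Q_{ij}|>1/t).
\]
By \eqref{eq:bern} and Lemma \ref{lem:R}(a),
\begin{equation}\label{eq:small}
E\delta_{ij}'^2I(|Q_{ij}|>1/t)+EF_i^2\le\frac Cn\sum_{h\le H}T_h^{-2}e^{-c/T_h^2}\le\frac Cne^{-c/T^2}.
\end{equation}
Bounding $\|S_\lambda(Q)\|_F$ by \eqref{eq:bern} proves \eqref{eq:low}.

In the normal case, the last bound in \eqref{eq:small} gains a factor $\nu^2$. For the first term, use the Cauchy--Schwarz inequality and $\|\delta_{ij}'\|_{L^4}\le C\nu/\sqrt n$. For the second, use both parts of Lemma \ref{lem:R} to get
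\[
P\{|R_i(t_h)|>1/4\}\le C\min(T_h^4\nu^4,e^{-c/T_h^2})\le CT_h^2\nu^2e^{-c/(2T_h^2)}.
\]
Finally, bound $S_\lambda(Q)$ by Lemma \ref{lem:soft}, noting that $s/\sqrt n\le s/t\le C\beta(t)$. The bounds on the random terms in the normal case involve neither $q$ nor $s$.
\end{proof}

\subsection{A Lower Bound for Hidden Row Shifts}
From here on, $n$ is again the number of compositions.

\begin{lemma}\label{lem:hide}
For each $q\in[0,1)$ there are constants $K\ge1$ and $\epsilon_0>0$ with the following property. Let $m,J$ be positive integers, $d>0$, and $b=(nJ)^{-1/2}/20$. Suppose that
\begin{equation}\label{eq:hyp}
2d\le m\le n,\qquad d^2\le\epsilon_0me^{2J},\qquad J\log(em)\le\epsilon_0d,\qquad d\sqrt{J/n}\le\epsilon_0.
\end{equation}
Then every estimator based on $n$ compositions with log-basis law $N_m(0,\Sigma)$ has spectral norm risk at least $db/4$ at some $\Sigma=(\sigma_{ij})$ satisfying
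\[
\|\Sigma-I_m\|_2\le1/2,\qquad\max_i\sum_{j\ne i}|\sigma_{ij}|^q\le4Kdb^q.
\]
\end{lemma}

\begin{proof}
Here $o(1)$ denotes a quantity that tends to zero with $\epsilon_0$, uniformly under \eqref{eq:hyp}. Note that $n\ge m\ge2/\epsilon_0$.

\emph{Step 1: two priors.} Put $\delta=db/m\le b/2$. For $1\le k\le J$, let
\[
x_k=(2k-1)b,\qquad w_k=\frac\delta{x_k}\prod_{j\le J,\,j\ne k}\frac{x_j^2-\delta^2}{x_j^2-x_k^2}.
\]
Lagrange interpolation in $x^2$ gives $f(\delta)=\sum_kw_kf(x_k)$ for every odd polynomial $f$ of degree below $2J$. Differentiating $\cos(\pi x/2)=\prod_{j\ge1}\{1-x^2/(2j-1)^2\}$ at $x=2k-1$ shows that
\[
\prod_{j\ge1,\,j\ne k}\Bigl|1-\frac{(2k-1)^2}{(2j-1)^2}\Bigr|=\frac{\pi(2k-1)}4.
\]
The factors with $j>J$ are below one. Therefore
\begin{equation}\label{eq:w}
|w_k|\le\frac{4d}{\pi m(2k-1)^2},\qquad\sum_k|w_k|\le\frac{\pi d}{2m}\le1.
\end{equation}
Let $\pi_+$ be the probability measure with masses proportional to $1$ at $\delta$ and to $|w_k|$ at $-\sgn(w_k)x_k$. Let $\pi_-$ be its reflection about zero. Their odd moments of order below $2J$ vanish. Hence their moments agree up to order $2J$. By \eqref{eq:w}, their variance is at most $2Jdb^2/m$.

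Put $\sigma=1/(5\sqrt n)$, and let $g_\pm$ be the density of $\pi_\pm*N(0,\sigma^2)$. The differences $\Delta_r=\int(x-\delta)^r\,d(\pi_+-\pi_-)$ vanish for $r\le2J$. By \eqref{eq:w}, they satisfy $|\Delta_r|\le5(d/m)(2Jb)^r$. Moreover, $g_+$ is at least half the $N(\delta,\sigma^2)$ density, and $(2Jb/\sigma)^2=J/4$. Expansion in Hermite polynomials about $\delta$ gives
\[
\int\frac{(g_+-g_-)^2}{g_+}\le2\sum_{r>2J}\frac{\Delta_r^2}{r!\,\sigma^{2r}}\le\frac{50d^2}{m^2}\sum_{r>2J}\Bigl(\frac e8\Bigr)^r\le\frac{50d^2}{m^2}e^{-2J}\le\frac{50\epsilon_0}m.
\]
Consequently, the total variation distance between the products satisfies
\begin{equation}\label{eq:tv}
\mathrm{TV}\bigl(g_+^{\otimes(m-1)},g_-^{\otimes(m-1)}\bigr)=o(1).
\end{equation}

\emph{Step 2: a prior on matrices.} Draw independent uniform signs $u_1,\dots,u_m$. Given $u$, draw $A_{ij}\sim\pi_{u_i}$ independently for $i\ne j$, and set $A_{ii}=0$. Define
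\[
B=A-\delta u\bone^T,\qquad\Theta=I_m+A+A^T,\qquad\Sigma=I_m+B+B^T=\Theta-\delta(u\bone^T+\bone u^T).
\]
Let $K=(4/\pi)\sum_{k\ge1}(2k)^q(2k-1)^{-2}$, which is finite because $q<1$. Given $u$, the off-diagonal variables $|B_{ij}/b|^q$ are independent, lie in $[0,2J]$, and have mean at most $Kd/m$. Let $\cG$ be the event that all their row and column sums are at most $2Kd$. Chernoff's bound gives $P(\cG^c\mid u)\le2me^{-d/(6J)}=o(1)$.

On $\cG$, the matrices $\Sigma-I_m$ and $\Theta-I_m$ have $L_1$-norm at most $CdbJ=o(1)$. Thus $\Sigma$ lies in the stated class. Also $\Sigma$ and $\Theta$ have the same centered log-ratio covariance, so they generate the same law of compositions. Consider data consisting of $n$ draws from $N(0,\Theta)$ on $\cG$, and from $N(0,I_m)$ otherwise. It suffices to show that every $\what\Sigma$ based on these data has $E\|\what\Sigma-\Sigma\|_2I(\cG)\ge db/4$.

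\emph{Step 3: no sign can be tested.} Fix $i$. Let $\Theta'$ be $\Theta$ without row and column $i$, and let $\theta$ be the off-diagonal part of column $i$. On $\cG$, the data consist of an $n\times(m-1)$ matrix $V$ with independent $N(0,\Theta')$ rows, together with
\[
y=V\Theta'^{-1}\theta+(1-\theta^T\Theta'^{-1}\theta)^{1/2}g,
\]
where $g\sim N(0,I_n)$ is independent of the rest. Define a surrogate experiment, for all $(u,A)$, by these formulas with two changes. Replace the coefficient of $g$ by one, and replace $\Theta'$ by the identity if $\|\Theta'-I_{m-1}\|_2>1/2$. Given either value of $u_i$, the two experiments differ in total variation by at most
\[
P(\cG^c\mid u_i)+C\sqrt n\,E(\|\theta\|^2\mid u_i)\le o(1)+C\sqrt n\,Jdb^2=o(1).
\]

In the surrogate, condition on $V$ and on all rows of $A$ other than row $i$. These are independent of $u_i$ and of the off-diagonal part $A_i$ of row $i$. After subtracting a known vector, we observe $HA_i+g$ with $H=V\Theta'^{-1}$. The rows of $H$ are normal with covariance at most $2I_{m-1}$. Since $m\le n$, we have $\|H\|_2\le5\sqrt n=1/\sigma$ with probability at least $1-e^{-n/2}$. In that case the observation has the law of
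\[
H(A_i+\sigma g')+(I_n-\sigma^2HH^T)^{1/2}g'',
\]
with independent standard normal $g',g''$. This is a randomization of $A_i+\sigma g'$. By \eqref{eq:tv}, every test of $u_i$ in the original experiment errs with probability at least $1/2-o(1)$.

\emph{Step 4: from signs to loss.} We have
\[
(\what\Sigma-I_m)\bone+m\delta u=(\what\Sigma-\Sigma)\bone+(A+A^T)\bone-\delta(\bone^Tu)\bone.
\]
Let $\hat u_i$ be minus the sign of entry $i$ of $(\what\Sigma-I_m)\bone$, with ties broken arbitrarily. If $\hat u_i\ne u_i$, entry $i$ of the left side has absolute value at least $m\delta$. Summing absolute values and dividing by $m$,
\[
\|\what\Sigma-\Sigma\|_2\ge\delta\sum_iI(\hat u_i\ne u_i)-\frac1m\sum_i|\{(A+A^T)\bone\}_i|-\delta|\bone^Tu|.
\]
Given $u$, the $A_{ij}$ are independent and centered. So the last two terms have expectations at most $2b\sqrt{Jd}$ and $\delta\sqrt m$, both of which are $o(1)db$. By Step 3, $E\|\what\Sigma-\Sigma\|_2I(\cG)\ge\{1/2-o(1)\}db$. Choose $\epsilon_0$ small enough.
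\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:cost}}
\emph{Upper bound.} If no frequency is available, then $L/n\ge c$ and $\|\Omega\|_2\le Cs\le C\psi(L)$. Otherwise $\beta(t)\le C\psi(L)$ and $T^2=t^2/n_1\le3c_0^2/L$. Since $\nu^2\le C(1/N+1/n)$ and $N=\rho n^q$,
\[
p\nu/\sqrt n\le Csn^{-(1-q)/2}(\sqrt\rho+\rho).
\]
If $\rho\ge1$, then $L\ge1$, $T\le1$, and $e^{-c/T^2}\le1/\rho$ for small $c_0$. If $\rho<1$, then $1/\log(e+1/\rho)\le L<1$ and $e^{CT^2}\le(e+1/\rho)^{1/4}$ for small $c_0$. In the latter case,
\[
\sqrt\rho\,e^{CT^2}\le C\rho^{1/4}\le CL^{(1-q)/2}.
\]
In both cases the right side of \eqref{eq:xi} is at most $C\psi(L)$, and Lemma \ref{lem:master}(b) gives the upper bound.

\emph{Reduction for the lower bound.} Let $m=\lceil p/\lfloor s\rfloor\rceil$, so that $N\le m\le4N$. Split the coordinates as evenly as possible into $m$ blocks. Their sizes lie between $s/8$ and $s$. Let $D$ be the $p\times m$ membership matrix. For $\zeta\sim N_m(0,\Sigma)$ and independent $g\sim N_p(0,I_p)$, set
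\[
Y=\sqrt{c_1}(D\zeta+g),\qquad\Omega=c_1(D\Sigma D^T+I_p).
\]
Suppose that $\max_i\sigma_{ii}\le2$. Suppose also that $\Sigma$ is diagonal if $q=0$, and that $\max_i\sum_j|\sigma_{ij}|^q\le23$ if $q>0$. Then $\Omega\in\cU(q,s,M)$ for a small constant $c_1$.

Since $D\bone=\bone$, the composition generated by $Y$ can be simulated from the one generated by $\zeta$. Let $D^+=(D^TD)^{-1}D^T$. An estimator $\what\Omega$ yields $\what\Sigma=D^+(\what\Omega/c_1-I_p)(D^+)^T$, with
\[
\|\what\Sigma-\Sigma\|_2\le8\|\what\Omega-\Omega\|_2/(c_1s).
\]
So a lower bound for such $\Sigma$, multiplied by $cs$, is a lower bound for $\cR$. The same holds for $\cR_{\rm basis}$ when $\zeta$ is observed. It suffices to prove, for $\Sigma$, the two lower bounds
\begin{equation}\label{eq:two}
cN^{-(1-q)/q}\quad(q>0)\qquad\text{and}\qquad c\min(1,L/n)^{(1-q)/2}.
\end{equation}
The first holds because $I_m$ and $I_m+m^{-1/q}\bone\bone^T$ generate the same law of compositions and are at distance $m^{1-1/q}$. For the second, fix a large constant $\rho_0$ and consider three cases.

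\emph{Case 1: $q>0$ and $\rho<\rho_0$.} Put $J=\lceil\log(e+1/\rho)\rceil$ and $b=(nJ)^{-1/2}/20\asymp\sqrt{L/n}$. If $b^{-q}>N/2$, the first bound in \eqref{eq:two} implies the second. This is also true if $n$ is bounded, since $N<\rho_0n^q$ is then bounded. Otherwise apply Lemma \ref{lem:hide} with $d=c_2b^{-q}$, where $4Kc_2\le1$. We have $2d\le m$ and
\[
d^2/m\le Cc_2^2J/\rho\le Cc_2^2e^{2J}\le\epsilon_0e^{2J}
\]
for small $c_2$. The other conditions in \eqref{eq:hyp} hold for large $n$, because $J\le C\log n$, $m\le4\rho_0n^q$, and $d\asymp(nJ)^{q/2}$. The lemma gives the bound $c_2b^{1-q}/4$.

\emph{Case 2: $q>0$ and $\rho\ge\rho_0$.} Here we allow $\zeta$ to be observed and adapt the argument of \citet{CZ12}. Put
\[
r=\lfloor m/2\rfloor,\qquad b=\tfrac14\min\{1,\sqrt{(\log\rho)/n}\},\qquad d=\lceil b^{-q}\rceil.
\]
Then $db^q\le2$, $db^2\le1/2$, and $d^2/r\le C/\rho\le1$. Draw independent fair bits $u_i\in\{0,1\}$ and uniform $d$-subsets $\mathcal S_i$ of $\{1,\dots,r\}$, for $i\le r$. Let $A^0_{ij}=bu_iI(j\in\mathcal S_i)$. Obtain $A$ by zeroing every column of $A^0$ with more than $5d$ nonzero entries.

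Let $\zeta$ consist of $z\sim N(0,I_r)$ and the variables $A_i^Tz+(1-\|A_i\|^2)^{1/2}g_i$, where $A_i^T$ is row $i$ of $A$ and the $g_i$ are independent standard normals. Append one more independent standard normal if $m$ is odd. The covariance $\Sigma$ has unit diagonal, and its other entries come from $A$, $A^T$, and $AA^T$. By subadditivity of $|x|^q$, its rows satisfy $\sum_j|\sigma_{ij}|^q\le1+2+2\cdot10=23$.

Let $\mathcal H_i$ be the event that $\mathcal S_i$ contains a column with at least $5d$ nonzero entries in the other rows of $A^0$. It is independent of $u_i$, and Chernoff's bound gives $P(\mathcal H_i)\le de^{-4d}<0.02$. Outside $\mathcal H_i$, row $i$ is left unaltered and the other rows of $A$ do not depend on $u_i$. Hence the laws of the data given $u_i=0$ and $u_i=1$ differ in total variation by at most $0.02+\chi/2$. Here $\chi^2$ is the chi-squared divergence of the mixture over $\mathcal S_i$ from the null, for $n$ copies of $z$ and the $i$th added variable with its row unaltered. Gaussian integration gives, for independent uniform $d$-subsets $\mathcal S,\mathcal S'$,
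\[
1+\chi^2=E(1-b^2|\mathcal S\cap\mathcal S'|)^{-n}\le Ee^{2nb^2|\mathcal S\cap\mathcal S'|}\le\exp\{(d^2/r)e^{2nb^2}\}\le\exp(C\rho^{-7/8}).
\]
The second inequality compares the hypergeometric law with the binomial. For large $\rho_0$, every test of $u_i$ therefore errs with probability at least $0.45$.

Let $\what A$ be the block of $\what\Sigma$ corresponding to $A$, and use the test $I\{(\what A\bone)_i>db/2\}$. Outside $\mathcal H_i$ we have $(A\bone)_i=dbu_i$. Thus
\[
E\|\what\Sigma-\Sigma\|_2\ge r^{-1}\sum_iE|\{(\what A-A)\bone\}_i|\ge0.43\,db/2\ge cb^{1-q}.
\]
This is the required bound, since $L\asymp\log\rho$.

\emph{Case 3: $q=0$.} Again allow $\zeta$ to be observed. Let $b=\min\{1,\sqrt{(\log m)/n}\}$ and $\Sigma_j=I_m+be_je_j^T$ for $j\le m$. These matrices are at pairwise distance $b$. The Kullback--Leibler divergence of each sample law from that under $I_m$ is at most $nb^2/4\le(\log m)/4$. As $m\ge24$, Fano's inequality gives risk at least $b/4$. Since $L\asymp\log m$, this completes the proof of Theorem \ref{thm:main}.

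\emph{The corollary.} If $\rho\ge\rho_0$, then $(s/p)^{1/q}\le1/n$, so Cases 2 and 3 give $\cR_{\rm basis}\ge c\psi(L)$. Clearly $\cR_{\rm basis}\le\cR$. If $\rho\le1$, apply (F3) to paired differences of the log-bases. It gives
\[
\cR_{\rm basis}\le C\sqrt{ps/n}=Csn^{-(1-q)/2}\sqrt\rho,
\]
while $\cR\ge cs(L/n)^{(1-q)/2}$. \qed

\subsection{Proof of Theorem \ref{thm:subg}}
As above, we may assume that a frequency is available, and then $\beta(t)\le C\psi(L^*)$. If $\rho>\log^{-4}(en)$, then $e^{-c/T^2}\le1/N$ for small $c_0$. The last term in \eqref{eq:low} is thus at most $Cs/\sqrt n\le C\psi(L^*)$.

If $\rho\le\log^{-4}(en)$, then $N\le n$ and $\ell\le2\log(en)\le2\rho^{-1/4}$. For small $c_0$, the last two terms in \eqref{eq:high} total at most
\[
Csn^{-(1-q)/2}(\rho^{1/8}e^{CT^2}+\rho^{1/2})\le Csn^{-(1-q)/2}\rho^{1/16}\le C\psi(L).
\]

In each of the three listed cases, $L^*\le CL$, because $\log(eN)=1+\log\rho+q\log n$. The matching lower bound is Theorem \ref{thm:main} with $M$ replaced by $\min\{M,3/(8\alpha)\}$. \qed

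\subsection{Proof of Theorem \ref{thm:exact}}
Let $J=\lceil\log(es^2/p)\rceil$. We have $p\le n$, $\iota=0$, and $\nu^2\le C/p$. Take $\lambda=0$ and the largest $t\in\cT$ with $t\le c_0\sqrt{nJ}$, which exists for large $p$. For small $c_0$, Lemma \ref{lem:master}(b) bounds the risk by
\[
Cs/\sqrt{nJ}+C\sqrt{p/n}\,e^{J/4}\le Csn^{-1/2}(J^{-1/2}+e^{-J/4})\le Cs/\sqrt{nJ}.
\]

For the lower bound, use Lemma \ref{lem:hide} with $q=0$, $m=p$, and $d=c_2s$. For small $c_2$ and large $p$, the assumptions of the theorem imply \eqref{eq:hyp} and $4Kd+1\le s$. The matrices $\Omega=M\Sigma/2$ lie in the required class, and the risk is at least $Mdb/8\ge cs/\sqrt{nJ}$. The bound with observed bases follows from (F3). \qed

\subsection{Proof of Theorem \ref{thm:adapt}}
Projecting on a leading eigenvector of $\Gamma$ shows that $\|\what\Gamma\|_2$ stochastically dominates $\|\Gamma\|_2\chi^2_{n_1}/n_1$. By (F3), $E\|\what\Gamma\|_2\le Cp\nu^2$. So, with probability at least $1-\epsilon/2$, we have $c_\epsilon\nu\le\hat\nu\le C_\epsilon\nu$, with constants depending only on $M$ and $\epsilon$.

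Let $\xi_t$ be the variable in Lemma \ref{lem:master}(b) for $\what\Omega_t$, and let $T=t/\sqrt{n_1}$. For every $t\in\cT$,
\[
\|\xi_t\|_{L^2}\le Cp\nu n_1^{-1/2}\exp(CT^2-c/T^2).
\]
By Chebyshev's inequality, for large $A_0=A_0(M,\epsilon)$,
\[
P\{\hat\nu\ge c_\epsilon\nu,\ \xi_t>\mathrm{pen}(t)\text{ for some }t\in\cT\}\le\frac C{(A_0c_\epsilon)^2}\sum_{t\in\cT}e^{-T^2-c/T^2}\le\frac\epsilon2.
\]
The sum is bounded by a constant because the grid is dyadic.

Thus, with probability at least $1-\epsilon$, we have $\hat\nu\le C_\epsilon\nu$ and $\|\what\Omega_t-\Omega\|_2\le\bar\beta(t)+\mathrm{pen}(t)$ for all candidates $t$. Here $\bar\beta(t)=C\beta(t)$ for $t>0$, and $\bar\beta(0)=\max\{\bar\beta(t_0),M^{1-q}s\}$. Since $\bar\beta$ is nonincreasing and the penalty is increasing, $G(t)\le2\bar\beta(t)$ on this event. The definition of $\hat t$ gives
\[
\|\what\Omega_{\hat t}-\what\Omega_t\|_2\le G(\hat t\wedge t)+2\,\mathrm{pen}(\hat t\vee t)\le2\{G(t)+2\,\mathrm{pen}(t)\}.
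\]
Hence $\|\what\Omega_{\hat t}-\Omega\|_2\le5\min_t\{\bar\beta(t)+\mathrm{pen}(t)\}$. Evaluate this at the largest candidate not exceeding $c_0\sqrt{n/L}$, a number which is at most $n$. The calculation for the upper bound in Theorem \ref{thm:main}, with $c_0$ small in terms of $A_0$, gives $C(q,M,\epsilon)\psi(L)$. \qed

\end{document}
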